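# A Computational Noise Floor for the Nonlinear Single-Variable Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The Nonlinear Single-Variable Model (NSVM) writes a regression function as $F=f\circ\Pi_\gamma$, where $\Pi_\gamma x$ is the arclength position of the point nearest to $x$ on an unknown curve $\gamma\subset\mathbb R^d$. The risk bound of Wu and Maggioni for this model saturates: it contains a noise-dependent term that does not decrease with the sample size. We ask whether saturation can be forced on every efficient estimator. We show that it can, once the predictor may lie beyond the reach of the curve, and we find its level.

Let the curve have length $L$ and reach $\tau$, let the predictor vary on a scale comparable to $\tau$, and let the noise have variance $\sigma_\zeta^2\lesssim\tau^2$. One linear program attains mean squared error $(L\sigma_\zeta/\tau)^2$, up to logarithms, from polynomially many observations. If learning with errors is hard, no polynomial-time estimator improves this by a factor $d^\epsilon$, even when the link is the identity and the noise is Gaussian. The factor $(L/\tau)^2$ is absent in tubes narrower than the reach and unavoidable in tubes slightly wider than it. For standard Gaussian predictors, noise slightly above the reach prevents any efficient improvement on a constant estimate. The same models are easy without noise, and easy with unlimited computation.

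## 1 Introduction

We observe $n$ independent copies $(X_i,Y_i)$ of a pair
$$Y=F(X)+\zeta,\qquad X\in\mathbb R^d,$$
where the noise $\zeta$ is independent of $X$ and has scale $\sigma_\zeta$. The risk of an estimator $\hat F$ is $\mathbb E|\hat F(X)-F(X)|^2$ at an independent test point. We write $C$ for constants that may change from line to line, and $a\lesssim b$ for $a\le Cb$.

If $F$ is a monotone Lipschitz function of one linear feature, noise only increases the number of observations needed. Efficient algorithms reach any inverse-polynomial accuracy under any bounded design (Kalai and Sastry, 2009). Wu and Maggioni (2024) replace the linear feature by the position along an unknown curve. For a bi-Lipschitz link, their bound is the one-dimensional rate plus a term of order
$$(\bar\sigma_\gamma\,\sigma_\zeta/\mathrm{reach}_\gamma)^2,$$
where $\bar\sigma_\gamma$ bounds the standard deviation of $X$ in directions normal to the curve. This term could be a feature of their estimator alone. We ask:

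> *Does a curved index ever create a noise floor that no efficient estimator can avoid? If so, what determines its height?*

### 1.1 The model beyond the reach and contributions

**Definition 1.** Let $\gamma:[0,L]\to\mathbb R^d$ be an injective unit-speed $C^2$ curve, and let $\Pi_\gamma x$ be the smallest minimizer of $t\mapsto\|x-\gamma(t)\|$. The pair $(X,Y)$ follows the NSVM with link $f$ if $F=f\circ\Pi_\gamma$.

The reach is the largest $r$ such that every point at distance less than $r$ from $\gamma$ has a unique nearest point. Wu and Maggioni confine $X$ to a tube of radius $c\cdot\mathrm{reach}_\gamma$ with $c<1$. The model makes sense without this restriction, because the nearest point is unique for almost every $x$. The restriction excludes Gaussian predictors for every curve that is not a segment. It also fails in their committor experiment, where a typical predictor is more than four radii away from a circular arc.

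Our contributions are the following.

1. We give a linear-programming estimator for coarsely monotone links. It needs no tube, no centering or isotropy of the normal displacement, and no bound on the arclength density (Theorem 2).
2. We prove that its saturation level is optimal among polynomial-time estimators, assuming the hardness of learning with errors (LWE). The level jumps as the tube radius passes the reach (Theorem 3).
3. For standard Gaussian predictors we show that efficient learning can fail completely when the noise slightly exceeds the reach, at any polynomial signal-to-noise ratio (Theorem 4).

**Theorem (Informal).** *Let $f(t)=t$, let the predictor vary on a scale comparable to the reach, and let $\sigma_\zeta\lesssim\mathrm{reach}_\gamma$. If LWE is hard, the best worst-case risk attainable in polynomial time is*
$$\Big(\frac{L\,\sigma_\zeta}{\mathrm{reach}_\gamma}\Big)^2$$
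*up to factors $d^{\epsilon}$ with $\epsilon>0$ arbitrarily small.*

This is the saturation term above with the normal scale replaced by the length of the curve. Wu and Maggioni use $L/\mathrm{reach}_\gamma$, under the name *regression complexity*, to choose test curves for experiments. Beyond the reach it is the factor by which efficient estimators must amplify the noise in the worst case.

| symbol | meaning |
|---|---|
| $L,\ \tau$ | length of $\gamma$, lower bound on its reach |
| $R,\ \sigma_X$ | sub-Gaussian scale and smoothing scale of $X$ |
| $M,\ \omega$ | bound on the link, scale of coarse monotonicity |
| $\eta,\ \Gamma$ | response resolution, noise amplification factor |

### 1.2 Related work

**Projection onto curves and manifolds.** Kereta, Klock and Naumova (2021) study the monotone curve model. Cloninger and Klock (2021) approximate functions of a manifold projection by deep networks, on domains that avoid the medial axis. Wu and Maggioni (2026) remove the saturation term for links with Lipschitz differential, in tubes of radius below two thirds of the reach. Saidi and Kuchibhotla (2026) do not require a tube, but their local estimator has rates that depend on the ambient dimension. Theorem 3 shows that, for curves controlled only through their reach, an efficient estimator cannot dispense with the tube, the floor and the curse of dimensionality all at once.

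**Efficient learning with monotone links.** Kalai (2007) learns Lipschitz functions whose sublevel sets are halfspaces. Beyond the reach, $F$ is generally discontinuous and its sublevel sets need not be convex. Our estimator is the slack-rescaled support vector machine of Tsochantaridis et al. (2005), without regularization. Its analysis uses a bound on near ties between distant parts of the curve. Related bounds appear in Chazal, Cohen-Steiner and Mérigot (2010) for projections, and in Belloni, Fang and Shen (2024) and Ota (2026) for Gaussian maxima. We prove the form we need, without claiming the principle as new.

**Hardness caused by noise.** Continuous LWE (Bruna et al., 2021) yields hardness for periodic links (Song, Zadik and Bruna, 2021). Lattice assumptions also give hardness for halfspaces with Massart or agnostic noise (Diakonikolas et al., 2022; Tiegel, 2023). The closest result in spirit is the statistical-query lower bound of Diakonikolas et al. (2025) for multiclass linear classification under a specially designed label-noise channel. Here the link is the identity, the noise is additive Gaussian, and the bound applies to all polynomial-time algorithms.

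Our reduction borrows three devices: the Gaussian lifting of LWE samples (Gupte, Vafa and Vaikuntanathan, 2022), the simulation of noisy leakage by erasures (Duc, Dziembowski and Faust, 2014), and the splitting of a secret into residues (Asmuth and Bloom, 1983).

## 2 An estimator beyond the reach

**Model assumptions.** We use the following conditions.

**(γ)** The reach of $\gamma$ is at least $\tau$, where $0<\tau\le L$.

**(f)** The link is measurable and $|f|\le M$. For some $0<C_f'\le C_f$ and $\omega\ge0$, and all $t,t'$,
$$C_f'\big(|f(t)-f(t')|-\omega\big)\le|t-t'|\le C_f\big(|f(t)-f(t')|+\omega\big).$$

**(ζ)** $\mathbb Ee^{u\zeta}\le e^{u^2\sigma_\zeta^2/2}$ for all real $u$.

**(X)** For some $R\ge\tau$, the curve meets $B(0,R)$ and $\mathbb E\exp(\langle X,v\rangle^2/R^2)\le2$ for all unit vectors $v$.

**(ρ)** On some linear subspace containing $\gamma$, the law of the orthogonal projection of $X$ is bounded above by a measure $\int\mathcal N(x,r^2I)\,\mu(dx,dr)$. Here $\mu$ is a positive measure with $\int r^{-1}d\mu\le1/\sigma_X$, and $0<\sigma_X\le R$.

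The coarsely monotone continuous links of Wu and Maggioni (2024, Appendix A.1) satisfy (f) with $\omega=2(C_f/C_f')\omega_f$. Condition (ρ) holds for any random vector perturbed by independent $\mathcal N(0,\sigma_X^2I)$ noise. It is stable under mixing, and conditioning on an event of constant probability changes $\sigma_X$ by a constant factor. Every bounded density with compact support satisfies it for some $\sigma_X>0$.

Condition (γ) implies (Federer, 1959; Boissonnat, Lieutier and Wintraecken, 2019)
$$\|\gamma''\|\le1/\tau,\qquad\|\gamma(t)-\gamma(t')\|\ge\tfrac2\pi\min(|t-t'|,\pi\tau).\tag{1}$$

The coordinate $\Pi_\gamma x$ maximizes
$$\phi(x,t)=\langle x,\gamma(t)\rangle-\tfrac12\|\gamma(t)\|^2,$$
which is affine in $x$. We therefore fit one affine score to each response slice and let the scores compete.

**Algorithm 1.** *Input:* the sample, the bound $M$ and a resolution $\eta>0$.

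1. Let $y_1,\dots,y_l$ be the points of $-M+\eta\mathbb Z$ in $[-M,M]$. Round each $Y_i$ to a nearest such point $\bar Y_i=y_{h_i}$.
2. Over affine functions $S_1,\dots,S_l$ on $\mathbb R^d$ and reals $\xi_1,\dots,\xi_n$, minimize $\sum_i\xi_i$ subject to
$$\xi_i\ge(y_h-y_{h_i})^2\big(1+S_h(X_i)-S_{h_i}(X_i)\big)\quad\text{for all }i,h.\tag{2}$$
3. Return $\hat F(x)=y_{\hat h(x)}$, where $\hat h(x)$ is the smallest maximizer of $h\mapsto S_h(x)$.

Step 2 is a linear program with $n+l(d+1)$ variables and $nl$ constraints.

**Tuning.** With $\Gamma\ge1$ as specified below, we take
$$\eta=\max\Big\{\omega,\ 2\sigma_\zeta\sqrt{\log n},\ M\Big(\frac d{\Gamma n}\Big)^{1/3}\Big\},\qquad\Lambda=\log(e\Gamma n).$$
The running time is then polynomial in $n$, $d$ and $\Gamma$.

### 2.1 Risk bounds for the estimator

**Theorem 2 (Risk of Algorithm 1).** *Assume (γ), (f), (ζ) and $n\ge2$. With an absolute implicit constant,*
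$$\mathbb E|\hat F(X)-F(X)|^2\lesssim\Lambda^{7/2}\Big[\Gamma^{1/3}M^2\Big(\frac dn\Big)^{2/3}+\Gamma\max(\sigma_\zeta,\omega)^2\Big]$$
*in each of the following cases.*

*(a) Conditions (X) and (ρ) hold, and*
$$\Gamma=\Big(\frac{C_f}{C_f'}\Big)^2\frac{R^2}{\sigma_X\tau}\Big(\frac L\tau\Big)^2.$$

*(b) Almost surely $\operatorname{dist}(X,\gamma)\le c\tau$ with $c<1$, $\Gamma=(C_f/C_f')^2/(1-c)$, and $10C_f\eta\le\sqrt{1-c}\,\tau$.*

Case (b) assumes nothing else about the law of $X$. It shows that the factor $(L/\tau)^2$ in (a) is due to leaving the reach.

### 2.2 Lower bounds for efficient estimators

We use the following assumption.

**(LWE)** Let $s$ be uniform on $\{-1,1\}^k$, and fix any constant $A'>0$. Consider independent samples $(\mathbf a,a_0)$ with $\mathbf a$ uniform on $[0,1)^k$ and
$$a_0=\langle\mathbf a,s\rangle+e\bmod1,\qquad e\sim\mathcal N(0,k^{-2A'}).$$
No randomized algorithm running in time polynomial in $k$ distinguishes them from uniform samples with constant advantage for all large $k$.

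This follows from the hardness of standard LWE with polynomial modulus and inverse-polynomial noise rate (Micciancio, 2018; Gupte, Vafa and Vaikuntanathan, 2022). It therefore holds unless quantum algorithms efficiently approximate worst-case lattice problems within some polynomial factor (Regev, 2009). As is customary, we suppress the rounding of reals to polynomially many bits.

An estimator is *efficient* if it uses polynomially many observations and evaluates $\hat F(x)$ in time polynomial in $d$. It *attains* a risk on a class if that bound holds throughout the class for all large $d$. In both theorems below, $f(t)=t$ and $\zeta\sim\mathcal N(0,\sigma_\zeta^2)$.

**Theorem 3 (The floor is necessary).** *Assume (LWE). Fix rationals $\alpha,\beta\ge0$ and $\epsilon>0$. Let $L=L_0d^\alpha$, with $L_0$ a sufficiently large constant, and let $\sigma_\zeta=d^{-\beta}$.*

*(a) No efficient estimator attains risk $d^{-\epsilon}L^2\sigma_\zeta^2$ on the models satisfying (γ), (X) and (ρ) with $\tau=1/2$, $R=10$ and $\sigma_X=1/60$.*

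*(b) Fix $c>1$, and allow $L_0$ to depend on $c$. The same conclusion holds, with $\sigma_X=d^{-\epsilon}$, under the additional restriction that $\operatorname{dist}(X,\gamma)\le c\cdot\mathrm{reach}_\gamma$ almost surely.*

On the class in (a), Theorem 2(a) gives risk $O(L^2\sigma_\zeta^2\log^{7/2}d)$ with $n=\lceil dL/\sigma_\zeta^3\rceil$. This proves the informal theorem. When $\beta>0$, Theorem 2(b) gives risk $O(\sigma_\zeta^2\log^{7/2}d)$ in tubes with fixed $c<1$, again from polynomially many observations. So the factor $L^2$ appears exactly when $c$ passes one.

In the case $\alpha=\beta=0$ every model parameter is fixed. Even then, no estimator running in time polynomial in $n$ and $d$ has risk $\mathrm{poly}(d)\,n^{-\theta}$ for any $\theta>0$.

**Theorem 4 (Gaussian predictors).** *Assume (LWE), and fix rationals $\alpha>0$ and $0<\epsilon<1$. Let $X\sim\mathcal N(0,I_d)$ and $\sigma_\zeta=d^\epsilon$. No efficient estimator attains risk $(1-\epsilon)L^2/4$ on the curves through the origin of length $L=d^\alpha$ and reach at least $d^{-\epsilon}$.*

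The constant estimate $L/2$ already has risk at most $L^2/4$, and $L/\sigma_\zeta$ can be any power of $d$. If the noise is lowered to $d^{-2\epsilon}$, Algorithm 1 attains risk $o(L^2)$ on the same class.

**Remark 5.** For each polynomial bound on the sample size, our hard family consists of one known curve in $\mathbb R^3$, embedded in $\mathbb R^d$ in one of at most $2^d$ ways. Exhaustive least squares over this finite family has the usual risk $O((L^2+\sigma_\zeta^2)d/n)$. The obstruction is therefore computational.

The results have three limitations.

1. The upper and lower bounds match when $R$, $\sigma_X$ and $\tau$ are comparable. We do not claim that the factor $R^2/(\sigma_X\tau)$ is optimal.
2. The hard curves are smooth, but their derivatives beyond the second are not uniformly bounded.
3. Under their own assumptions, Wu and Maggioni have a faster algorithm and a smaller floor than Theorem 2(b).

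## 3 Analysis

### 3.1 Near ties between distant parts of the curve

A response identifies the arclength position up to some error $w$. Since $\phi(x,\cdot)$ is stationary at an interior maximum, this error changes the score by only $O(w^2)$. Beyond the reach, however, a small change of score can move the maximizer to a distant part of the curve. The next proposition bounds how often this happens.

For $\bar R\ge\tau$ and $\delta>0$, let
$$D_\delta(x)=\operatorname{diam}\big\{t:\ \|\gamma(t)\|\le\bar R,\ \ \phi(x,t)\ge\max_{t'}\phi(x,t')-\delta\big\},$$
with $\operatorname{diam}\emptyset=0$.

**Proposition 6.** *Under (γ) and (ρ), for $0<r\le\tau$,*
$$\mathbb P(D_\delta(X)>r)\lesssim\frac{\bar R\sqrt{\log(eL/\tau)}}{\sigma_X}\cdot\frac\delta{r^2}.$$

For comparable scales, errors of size up to $L$ thus have probability at most about $(w/\tau)^2$. This is the source of the floor in Theorem 2(a).

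### 3.2 Hiding an integer in Gaussian noise

Our hard curves have one straight piece for each slab $\{x:\langle u,x\rangle\approx j\Delta\}$, where $u$ is a secret direction. The even pieces are at one end of the curve and the odd pieces at the other. Predicting $F$ then requires predicting the parity of $j$.

The difficulty is that different pieces have different arclength positions. A noiseless response reveals $j$, and Algorithm 1 succeeds. Noise does not remove this information, since the estimator may use enough observations to detect any prescribed inverse-polynomial signal. We order the pieces so that each noisy response can be generated from $j$ modulo a suitable number, with a different modulus for different observations.

Fix $A\ge1$ and a rational $\kappa\in(0,1)$. Put $\ell=\lceil(A+1)/\kappa\rceil$ and $m=\ell^2$. For large $k$, choose distinct primes $p_1,\dots,p_m\in[k,2k]$ and set
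$$d=\lceil k^{m/\kappa}\rceil,\qquad P=p_1\cdots p_m\asymp d^\kappa,\qquad B=\log d,\qquad\Delta=B/P.$$
Here and in Appendix B, the constants in $O(\cdot)$, $\gtrsim$ and $\asymp$ may depend on the fixed parameters. For an integer $j$ define
$$b(j)=j\bmod2,\qquad\iota(j)=\sum_{i=1}^m(j\bmod p_i)\,p_1\cdots p_{i-1}.$$
By the Chinese remainder theorem, $(b,\iota)$ maps $\{-P+1,\dots,P\}$ bijectively onto $\{0,1\}\times\{0,\dots,P-1\}$.

For $s\in\{-1,1\}^k$ and a random $Z\in\mathbb R^k$, let $V=\langle s,Z\rangle/\sqrt k$, and let $J$ be the integer nearest to $V/\Delta$. We call $Z$ *gapped* if it is standard Gaussian conditioned on $|V/\Delta-J|\le1/4$, an event of probability $1/2+o(1)$. An object is *explicit* if it can be computed or sampled in polynomial time without knowing $s$.

**Proposition 7.** *Assume (LWE). For each $s$, let $X=(U,\varsigma Z,Z')\in\mathbb R^2\times\mathbb R^k\times\mathbb R^{d-k-2}$ have independent blocks, with $Z$ standard Gaussian or gapped. Let $\zeta\sim\mathcal N(0,\sigma_\zeta^2)$. Suppose that $\sigma_\zeta$, $\varsigma$ and the laws of $U,Z'$ are explicit, and that with probability $1-O(d^{-A-1})$*
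$$F(X)=\sum_{i=0}^\ell g_i(U,b(J))\Big(\frac{\iota(J)}P\Big)^i+O(\sigma_\zeta d^{-A-1}),\tag{3}$$
*where the $g_i$ are explicit and $\sup|g_i|=O(\sigma_\zeta d^{-\kappa})$ for $i\ge1$.*

*Let $(X^*,J^*)$ be generated independently in the same way, possibly with another explicit law for $U$. Fix $\epsilon'>0$. No polynomial-time algorithm using at most $d^A$ observations returns $\hat b(X^*)\in[0,1]$ with*
$$\mathbb E\big(\hat b(X^*)-b(J^*)\big)^2\le\tfrac14-\epsilon'$$
*for all $s$ and all large $k$.*

### 3.3 From the hidden integer to the floor

Condition (3) asks that the pieces of each parity fit in an arc somewhat shorter than $\sigma_\zeta$. On such an arc, a curve of bounded curvature can be deformed by about $\sigma_\zeta^2$. These deformations decide the nearest piece for predictors within about $\sigma_\zeta^2$ of the center of curvature. Condition (ρ) permits that region to have probability about $\sigma_\zeta^2$, and each parity error there costs $L^2$. Appendix B carries out this construction.

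## 4 Conclusion

Beyond the reach, response noise limits the accuracy of every efficient estimator of the NSVM, assuming LWE. For predictors varying on the scale of the reach, the limit is the noise level multiplied by $L/\mathrm{reach}_\gamma$, and a linear program attains it.

Two questions remain open. We do not know whether a floor is necessary for exactly Gaussian predictors when the noise is below the reach. We also do not know its level for curves with uniformly bounded higher derivatives.

## Appendix A. Proofs of the risk bounds

### A.1 Proof of Proposition 6

Since $\phi(x,t)$ depends only on the projection of $x$ onto the subspace in (ρ), we work in that subspace.

Divide $[0,L]$ into consecutive intervals $I_i$ of equal length $r'\in[r/4,r/2]$. Keep those containing a point with $\|\gamma(t)\|\le\bar R$. The convex hull $K_i$ of a retained arc lies in $B(0,2\bar R)$, and within $r'/2$ of the midpoint of the arc. By (1),
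$$\operatorname{dist}(K_i,K_j)\ge(4/\pi-1)r'\ge r/16\qquad\text{if }|i-j|\ge2.$$

For $N>0$ define, with all sums over retained intervals,
$$\phi_i(x)=\frac1N\log\int_{I_i}e^{N\phi(x,t)}dt,\qquad\psi=\delta\log\sum_ie^{\phi_i/\delta},\qquad\pi_i=e^{(\phi_i-\psi)/\delta}.$$
Each $\phi_i$ is smooth and convex, with gradient in $K_i$, and the weights $\pi_i$ sum to one. Differentiating twice gives
$$\operatorname{tr}\nabla^2\psi=\sum_i\pi_i\operatorname{tr}\nabla^2\phi_i+\frac1{2\delta}\sum_{i,j}\pi_i\pi_j\|\nabla\phi_i-\nabla\phi_j\|^2\ge\frac{r^2}{512\delta}\sum_{|i-j|\ge2}\pi_i\pi_j.\tag{4}$$

Suppose $D_\delta(x)>r$. Then two retained intervals with $|i-j|\ge2$ have maxima within $\delta$ of the global maximum. Since $\phi_i(x)\to\max_{I_i}\phi(x,\cdot)$ as $N\to\infty$, both weights are at least $e^{-2}\pi_{\max}$ for large $N$. The last sum in (4) is then at least
$$\max\{1-3\pi_{\max},\ 2e^{-4}\pi_{\max}^2\},$$
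which is bounded below by a positive constant. Fatou's lemma gives
$$\mathbb P(D_\delta(X)>r)\lesssim\frac\delta{r^2}\sup_N\mathbb E\operatorname{tr}\nabla^2\psi(X).$$

Let $G$ be standard Gaussian. The trace is nonnegative, so (ρ) and Gaussian integration by parts give
$$\mathbb E\operatorname{tr}\nabla^2\psi(X)\le\int\frac1u\,\mathbb E\langle G,\nabla\psi(x+uG)\rangle\,\mu(dx,du)\le\frac1{\sigma_X}\mathbb E\sup_{\|\gamma(t)\|\le2\bar R}|\langle G,\gamma(t)\rangle|.$$
Cover $[0,L]$ by $\lceil L/\tau\rceil$ intervals of length at most $\tau$. If such an interval $I$ contains $t_I$ with $\|\gamma(t_I)\|\le2\bar R$, the supremum over $I$ is at most
$$|\langle G,\gamma(t_I)\rangle|+\int_I|\langle G,\gamma'\rangle|.$$
This variable has sub-Gaussian norm $O(\bar R)$ by the triangle inequality. The expected maximum over the intervals is therefore $O(\bar R\sqrt{\log(eL/\tau)})$. ∎

### A.2 Proof of Theorem 2

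By the choice of $\eta$, it suffices to bound the risk by $C\Lambda^{5/2}\Gamma\eta^2$. This is immediate if $\eta>M$, so assume $\eta\le M$. Put $w=7C_f\eta$. Condition (f) gives $L\le3C_fM$, so both $l$ and $L/w$ are at most $3M/\eta\le3(\Gamma n)^{1/3}$.

**Representatives of the slices.** Call $h$ *active* if the set $T_h=\{t:|f(t)-y_h|\le3\eta\}$ is nonempty. By (f), $\operatorname{diam}T_h\le w$. Choose $t_h\in T_h$, taking an endpoint of $[0,L]$ whenever $T_h$ contains one. For active $h,h'$,
$$|y_h-y_{h'}|\le|t_h-t_{h'}|/C_f'+7\eta.\tag{5}$$

We always have $|\bar Y_i-F(X_i)|\le\eta+2|\zeta_i|$. With probability at least $1-2/n$, all $|\zeta_i|\le\eta$, and then $\Pi_\gamma X_i\in T_{h_i}$ for every $i$. We construct a feasible point of (2) on this event. Inactive slices receive constant scores so negative that their constraints hold for any $\xi_i\ge0$.

If $w\ge\tau$, which is possible only in case (a), give all active slices score zero. By (5), $\xi_i=(L/C_f'+7\eta)^2\lesssim\Gamma\eta^2$ is feasible. This gives (8) below.

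From now on let $w<\tau$. No $T_h$ contains both endpoints, so $t_{h_i}=\Pi_\gamma X_i$ whenever $\Pi_\gamma X_i$ is an endpoint.

**The score error in case (a).** Divide $[0,L]$ into $\lceil L/w\rceil$ intervals $I$ of equal length, with left endpoints $t_I$. By (X) and (1), the variables
$$|\langle X,\gamma(t_I)\rangle|+\int_I|\langle X,\gamma'\rangle|\qquad\text{and}\qquad\int_I|\langle X,\gamma''\rangle|$$
have sub-Gaussian norms at most $R(\|\gamma(t_I)\|+w)$ and $Rw/\tau$. A union bound shows that, with probability at least $1-1/n$,
$$|\langle X_i,\gamma(t)\rangle|\le CR\sqrt\Lambda\,(\|\gamma(t)\|+R),\qquad\int_I|\langle X_i,\gamma''\rangle|\le CR\sqrt\Lambda\,\frac w\tau\tag{6}$$
for all $i$, all $t$ and all intervals $I$ of length at most $w$. We work on this event too.

The curve meets $B(0,R)$, so the first bound gives $\max_t\phi(X_i,t)\ge-CR^2\sqrt\Lambda$. Applying it again gives $\|\gamma(\Pi_\gamma X_i)\|\le CR\sqrt\Lambda$. At an interior maximizer $\partial_t\phi=0$, while
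$$\partial_t^2\phi(x,t)=\langle x-\gamma(t),\gamma''(t)\rangle-1.$$
Integrating twice over a distance at most $w$, we obtain
$$\phi(X_i,t_{h_i})\ge\max_t\phi(X_i,t)-\delta\tag{7}$$
with $\delta=C\sqrt\Lambda\,Rw^2/\tau$. At an endpoint maximizer, (7) holds by the choice of $t_{h_i}$.

Since $\delta\le CR^2\sqrt\Lambda$, (6) places every point whose score is within $2\delta$ of the maximum in a ball of radius $\bar R=CR\sqrt\Lambda$. Proposition 6 with this radius yields
$$\mathbb ED_{2\delta}^2\le w^2+\int_w^\tau2r\,\mathbb P(D_{2\delta}>r)\,dr+L^2\,\mathbb P(D_{2\delta}>\tau)\lesssim\Lambda^{5/2}\frac{R^2}{\sigma_X\tau}\frac{L^2}{\tau^2}\,w^2.$$

**The score error in case (b).** Here $|\partial_t^2\phi(X_i,t)|\le3$ within distance $w$ of $\Pi_\gamma X_i$, so (7) holds with $\delta=2w^2$. Take $\bar R=\infty$.

Let $p=\gamma(\Pi_\gamma x)$ and $q=\gamma(t)$. Federer (1959, Theorem 4.8(7)) gives $\langle x-p,q-p\rangle\le\|x-p\|\|q-p\|^2/(2\tau)$. Hence, for $x$ in the tube,
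$$\phi(x,\Pi_\gamma x)-\phi(x,t)\ge\tfrac12(1-c)\|q-p\|^2.$$
If the left side is at most $2\delta$, then $\|q-p\|^2\le8w^2/(1-c)<4\tau^2$. By (1), $D_{2\delta}^2\lesssim w^2/(1-c)$ almost surely.

**The empirical error.** In both cases set $S_h=\phi(\cdot,t_h)/\delta$ for active $h$. By (7), the factor $1+S_h(X_i)-S_{h_i}(X_i)$ is at most two. It is positive only if the score of $t_h$ is within $2\delta$ of the maximum. By (5), the choice
$$\xi_i=2\big(D_{2\delta}(X_i)/C_f'+7\eta\big)^2$$
is feasible.

Conversely, taking $h=\hat h(X_i)$ in (2) shows that the optimal solution has $\xi_i\ge(\hat F(X_i)-\bar Y_i)^2$. Including the exceptional events, we conclude that
$$\mathbb E\,\frac1n\sum_i(\hat F(X_i)-\bar Y_i)^2\lesssim\Lambda^{5/2}\Gamma\eta^2+M^2/n.\tag{8}$$

**From empirical error to risk.** On $2n$ points, a predictor of the form in Step 3 is determined by the signs of at most $nl^2$ linear forms in $l(d+1)$ variables. There are at most $\mathcal S=(2nl^2+1)^{l(d+1)}$ sign patterns, zeros included.

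Let $g\in[0,4M^2]$ range over the squared losses of these predictors against the rounded response. Write $g_i$ and $g_i'$ for its values on the sample and on an independent copy, and let $\varepsilon_i$ be independent signs. Symmetrization gives
$$\mathbb E\sup_g\Big(\mathbb Eg-\frac2n\sum_ig_i\Big)\le\frac1n\,\mathbb E\sup_g\sum_i\Big[\tfrac32\varepsilon_i(g_i'-g_i)-\tfrac12(g_i+g_i')\Big]\le\frac{9M^2\log\mathcal S}n.$$
For the last step, note that $(g_i'-g_i)^2\le4M^2(g_i+g_i')$. Each bracket therefore has conditional moment generating function at most one at $1/(9M^2)$.

The right side is $O(\Lambda M^3d/(\eta n))=O(\Lambda\Gamma\eta^2)$, and this also bounds $M^2/n$. Combining with (8) and $\mathbb E(\bar Y-F(X))^2\lesssim\eta^2$ completes the proof. ∎

## Appendix B. Proofs of the lower bounds

A quantity is *negligible* if it is eventually smaller than every negative power of $d$.

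### B.1 Proof of Proposition 7

We simulate the observations from LWE samples. Replacing $F$ by the polynomial in (3) changes the law of one observation by $O(d^{-A-1})$ in total variation, so we make that replacement.

**Erasing a residue.** The number $\iota(J)/P$ is a sum of $m$ terms in $[0,1]$, each depending on one residue $J\bmod p_i$. Expand its powers and split the noise to write
$$Y=g_0(U,b(J))+\sum_{r=1}^N(G_r+\zeta_r),\qquad N=m+m^2+\dots+m^\ell.$$
The $\zeta_r$ are independent $\mathcal N(0,\sigma_\zeta^2/N)$ variables, with density $\varphi$. Each $G_r$ depends on $U$, $b(J)$ and at most $\ell$ residues. Moreover $|G_r|\le\bar g$ for a fixed $\bar g=O(\sigma_\zeta d^{-\kappa})$.

Given $X$, the summand $G_r+\zeta_r$ has density
$$\varphi(t-G_r)\ge\varphi(|t|+\bar g).$$
The right side does not depend on $X$. Its integral is $1-p$, where $p=\mathbb P(|\zeta_r|\le\bar g)=O(d^{-\kappa})$.

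We may therefore generate the summands as follows. Flag each $r$ independently with probability $p$. Draw an unflagged summand from the density $\varphi(|t|+\bar g)/(1-p)$, and a flagged one from
$$\big[\varphi(t-G_r)-\varphi(|t|+\bar g)\big]/p.$$

The flags are independent of $X$, so we draw them first. The probability of at least $\ell$ flags is at most $2^Np^\ell=O(d^{-A-1})$. Otherwise the flagged terms involve fewer than $\ell^2=m$ residues, and some prime $p_i$ is unused. The response can then be generated from $U$ and
$$J\bmod Q,\qquad Q=2P/p_i.$$

**Generating $Z$ together with $J\bmod Q$.** Put
$$\nu=\frac1{\sqrt k\,\Delta Q}=\frac{p_i}{2\sqrt k\,B}\ge\frac{\sqrt k}{2B}.$$
Take a fresh LWE sample $(\mathbf a,a_0)$. Draw $Z$ from the standard Gaussian law conditioned on $\nu Z\equiv\mathbf a\pmod{\mathbb Z^k}$. Its coordinates are independent one-dimensional discrete Gaussians, so this takes polynomial time.

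By Poisson summation, $\mathcal N(0,\nu^2)$ modulo one has density $1+O(e^{-2\pi^2\nu^2})$. Thus $Z$ is standard Gaussian up to negligible total variation. Since $s$ has integer entries,
$$V/\Delta=Q\langle s,\nu Z\rangle\equiv Qa_0-Qe\pmod Q.$$
We round $Qa_0$ to the nearest integer and use the result as $J\bmod Q$. For gapped $Z$, we accept the draw only if $Qa_0$ is within $1/4$ of an integer. Otherwise we repeat it with the same flags, at most $d$ times. The probability of never accepting is negligible.

The error $Qe$ affects rounding or acceptance only if $V/\Delta$ is within $|Qe|$ of $\frac14\mathbb Z$. Up to the negligible error above, $V/\Delta$ is Gaussian with variance at least one and is independent of $e$. This event therefore has probability $O(Qk^{-A'})$. Choose the constant $A'$ so that $k^{-A'}\le d^{-A-3}$. Since $Q=O(d)$, the total error over all draws is $o(1)$.

Drawing $U$ and $Z'$ directly, we obtain $d^A$ observations with the correct joint law up to $o(1)$ in total variation. The same procedure, with $Q=2P/p_1$, supplies $X^*$ and $b(J^*)$.

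**The distinguisher.** Run the supposed algorithm on the simulated data, with a polynomial time cutoff. Output "uniform" with probability $(\hat b(X^*)-b(J^*))^2$. On LWE input this happens with probability at most $1/4-\epsilon'+o(1)$.

On uniform input, $Qa_0$ is uniform modulo the even number $Q$ and independent of $\mathbf a$. With or without the acceptance step, the simulated test parity is a fair bit independent of $X^*$ and of the training data. The output is then "uniform" with probability at least $1/4-o(1)$. This contradicts (LWE). ∎

### B.2 A criterion for the reach

**Lemma 8.** *Let $\gamma$ be an injective unit-speed $C^2$ curve with $\|\gamma''\|\le K$. Suppose that $|t-t'|\le\theta\|\gamma(t)-\gamma(t')\|$ whenever $\|\gamma(t)-\gamma(t')\|<r$. Then its reach is at least $\min\{1/(K\theta^2),\,r/2\}$.*

*Proof.* By Federer (1959, Theorem 4.18), a closed set has reach at least $\tau$ if, for all its points $p,q$, the distance from $q-p$ to the tangent cone at $p$ is at most $\|q-p\|^2/(2\tau)$. If $\|q-p\|<r$, Taylor's formula bounds this distance by $K\theta^2\|q-p\|^2/2$. Otherwise it is at most $\|q-p\|\le\|q-p\|^2/r$. ∎

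We construct both hard curves in coordinates $(u,v)\in\mathbb R^2\times\mathbb R$ and embed them by
$$(u,v)\mapsto(u,\,vs/\sqrt k,\,0)\in\mathbb R^d.$$
This preserves length and reach, and $\Pi_\gamma X$ depends only on $(U,\varsigma V)$. We write $v_j=j\Delta$ for $-P<j\le P$, so that $|v_j|\le B$. In each proof, $d^A$ bounds the sample size of the estimator to be ruled out.

### B.3 Proof of Theorem 4

Take $\kappa\le\min(\alpha,\epsilon)/8$ and $\varsigma=1$, and let $U,Z,Z'$ be standard Gaussian. Order the indices as $j_1,\dots,j_{2P}$, first by $b(j)$ and then by $\iota(j)$.

**The curve.** In the plane $v=v_{j_i}$, draw the polygonal path
$$(B+i-1,B+i-1)\to(-H_i,B+i-1)\to(-H_i,0)\to(B+i,0)\to(B+i,B+i),$$
where $H_i\ge B$ is chosen below. Join its end to the start of the next path by a segment parallel to the $v$-axis. This segment stays at distance at least one from all the other planar paths.

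Every edge has length at least $\Delta$, nonadjacent edges are at distance at least $\Delta$, and adjacent edges are perpendicular. Round each corner within distance $\Delta/10$, using a scaled copy of one smooth convex profile. The curvature is $O(1/\Delta)$. Two points at distance less than $\Delta/10$ are joined by an arc meeting at most one corner, whose length is at most $\sqrt2$ times its chord. Lemma 8 gives reach $\gtrsim\Delta$, which exceeds $d^{-\epsilon}$ for large $d$.

The arclength from $(0,0,v_{j_{i-1}})$ to $(0,0,v_{j_i})$ is $2H_i$ plus a quantity of size $O(P)$ that does not depend on the $H$'s. Take $H_1=B$. For $i\notin\{1,P+1\}$, choose $H_i$ to make this arclength a common value $\lambda'=O(P)$. Finally choose $H_{P+1}$ to make the total length $L$. The point $(0,0,v_j)$ then has position
$$t_{b(j)}+\lambda'\iota(j),\qquad\text{where }t_0=O(P),\quad t_1=L-O(P^2).$$

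**The regression function.** Except with negligible probability, $\|(U,V)\|\le B/4$. Outside the segments $[-B+1,B-1]\times\{0\}\times\{v_j\}$, every point of the curve has $\|u\|\ge B-1$. The nearest point is therefore $(U_1,0,v_J)$, and
$$F(X)=t_{b(J)}+U_1+\lambda'\iota(J).$$
Since $\lambda'P=O(d^{2\kappa})=O(\sigma_\zeta d^{-\kappa})$, this has the form (3). Also $F(X)/L=b(J)+o(1)$ on the same event.

If $\hat F$ had risk at most $(1-\epsilon)L^2/4$, then $\hat F/L$, clipped to $[0,1]$, would predict the parity with squared error at most $(1-\epsilon)/4+o(1)$. This contradicts Proposition 7. ∎

### B.4 Proof of Theorem 3

Take $\kappa\le\min(\epsilon,1)/8$. Let $\varsigma=1$ in part (a) and $\varsigma=1/k$ in part (b). Set
$$\lambda=\frac{\sigma_\zeta d^{-\kappa}}P,\qquad\delta=\frac{\varsigma\lambda^2}{B^3},\qquad\varrho=\frac{\delta\Delta^2}{20}\gtrsim\frac{\sigma_\zeta^2d^{-7\kappa}}{\log d}.\tag{9}$$

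**A profile.** Fix a small $\epsilon_0>0$. The constants $C$ below do not depend on it. Choose a smooth even function that vanishes at zero and whose second derivative lies in $[0,1]$, equals one on $[-\epsilon_0,\epsilon_0]$, and vanishes outside $[-2\epsilon_0,2\epsilon_0]$. Multiply it by a fixed even cutoff with values in $[0,1]$, equal to one on $[-\frac18,\frac18]$ and supported in $[-\frac14,\frac14]$. The product $\Omega$ satisfies
$$|\Omega|,|\Omega'|\le C\epsilon_0,\qquad-C\epsilon_0\le\Omega''\le1.$$
The function $\chi(t)=2\Omega(t)/t^2$ is smooth, takes values in $[0,1]$, and equals one on $[-\epsilon_0,\epsilon_0]$.

**The base curve.** In the plane $v=0$, follow the graph
$$u_2=1-\chi(u_1)\big(1-\sqrt{1-u_1^2}\big),$$
read as $u_2=1$ for $|u_1|\ge1/4$, from $u_1=-3$ to $u_1=H$. Turn around along a fixed smooth bulb of curvature at most $\epsilon_0$, which flares away from the $u_1$-axis before closing. Return along the mirror image of the graph. The parameter $H$ will fix the total length.

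This curve avoids the open unit disc. Near $(0,\pm1)$ it follows the unit circle $\mathbf e(\theta)=(\sin\theta,\cos\theta)$ in the direction of increasing $\theta$. The two graphs have slope at most $C\epsilon_0$ and curvature at most $1+C\epsilon_0$, and they are at distance at least $2-C\epsilon_0$.

**Inserting the straight pieces.** For $-P<j\le P$, put
$$\theta_j=\pi b(j)+\lambda\iota(j),\qquad\chi_j(\theta)=\chi\Big(\frac{\theta-\theta_j}\lambda\Big),\qquad r_j=\sqrt{1+\delta(v_j^2-1)-(\delta v_j/\varsigma)^2}.$$
All $\theta_j$ are within $d^{-\kappa}$ of $0$ or $\pi$. Replace the two circular arcs by $\theta\mapsto(r(\theta)\mathbf e(\theta),z(\theta))$, where
$$r(\theta)=1+\sum_j\chi_j(\theta)\Big(\frac{r_j}{\cos(\theta-\theta_j)}-1\Big)+\sum_jq_j\,\chi_j(\theta-\lambda/2),\qquad z(\theta)=\frac\delta\varsigma\sum_j\chi_j(\theta)v_j.$$
The coefficients $q_j\ge0$ are chosen next. All the bumps in the formula for $r$ have disjoint interiors. On $|\theta-\theta_j|\le\epsilon_0\lambda$ the curve is a straight segment $E_j$, with midpoint $(r_j\mathbf e(\theta_j),\delta v_j/\varsigma)$ and direction $\mathbf e'(\theta_j)$.

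First take all $q_j=0$. Since $|r_j-1|=O(\lambda^2/B)$,
$$r(\theta)=1+\lambda^2\sum_j\Omega\Big(\frac{\theta-\theta_j}\lambda\Big)+\tilde r(\theta),\qquad|\tilde r^{(i)}|+|z^{(i)}|=O(\lambda^{2-i}/B)\quad(i=0,1,2).\tag{10}$$
The speed is $\sqrt{r^2+r'^2+z'^2}$. The leading profile in (10) is the same between any two consecutive midpoints of equal parity. The corresponding arclengths are therefore $\lambda+O(\lambda^3)$, and they differ from one another by $O(\lambda^3/B)$.

The bump with coefficient $q_j$ increases the arclength following the midpoint of $E_j$ continuously, by at least $q_j\lambda/4$. We can thus choose $q_j=O(\lambda^2/B)$ to make all these arclengths equal to their initial maximum $\lambda'\le2\lambda$. Estimate (10) remains valid.

Choose $H$ so that the total length is $L$. The midpoint of $E_j$ then has position $t_{b(j)}+\lambda'\iota(j)$, with $t_1-t_0\ge L/2$. The numbers $t_0,t_1,\lambda'$ do not depend on $s$, and quadrature computes them to any inverse-polynomial accuracy.

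**The reach.** By (10), the modified arcs are $o(1)$-close in $C^1$ to the circular arcs, and their curvature is at most
$$\sup|1-\Omega''|+o(1)\le1+C\epsilon_0.$$
Lemma 8 applies with $K=\theta=1+C\epsilon_0$ and $r=2-C\epsilon_0$. The reach is at least $1-C\epsilon_0$, and in particular at least $1/2$.

**The nearest point.** Consider $x=(0,0,\varsigma V)$ with $|V|\le B/2$ and $|V-v_J|\le\Delta/4$. For a point $p$ of the curve, let
$$\mathcal E(p)=\|x-p\|^2-1-\varsigma^2V^2.$$
By the definition of $r_j$,
$$\min_{E_j}\mathcal E=\delta\big((V-v_j)^2-V^2-1\big).$$

Off the segments we have $\mathcal E\ge0$. Indeed, if $\epsilon_0\lambda\le|\theta-\theta_j|\le\lambda/4$, then $r_j/\cos(\theta-\theta_j)-1\ge\epsilon_0^2\lambda^2/4$ for large $d$, and
$$\mathcal E\ge r^2-1-2\varsigma Vz\ge\chi_j(\theta)\big(\epsilon_0^2\lambda^2/2-\delta B^2\big)\ge0.$$
At all remaining points the third coordinate is zero and $\|u\|\ge1$.

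Consequently the midpoint of $E_J$ beats every point outside $E_J$ by at least $\delta\Delta^2/2$ in squared distance.

Now move $x$ to $(U,\varsigma V)$ with $\|U\|\le\varrho$. Points of the curve with $\|u\|>2$ cannot be nearest. Among the others, differences of squared distances change by at most $8\varrho<\delta\Delta^2/2$. The nearest point therefore stays in $E_J$. Since $\varrho=o(\lambda)$, it is the orthogonal projection onto the line of $E_J$, and
$$F(X)=t_{b(J)}+\lambda'\iota(J)+\big\langle U,\mathbf e'\big(\pi b(J)+\lambda\iota(J)\big)\big\rangle.\tag{11}$$

Expand the last term to degree $\ell$ in $\iota(J)/P$. The nonconstant coefficients of (11) are $O(\lambda P)=O(\sigma_\zeta d^{-\kappa})$. Since $\sigma_\zeta\le1$, the remainder is at most $(\lambda P)^{\ell+1}\le\sigma_\zeta d^{-A-1}$. Thus (11) has the form (3).

If instead $U\in B((-2,1),1/4)$ and $|V|\le B/2$, the nearest point lies on the initial straight part of the curve. Then $F(X)=U_1+3$, which also has the form (3).

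**The design.** With probability $\varrho$, draw $U$ uniformly from $B(0,\varrho)$. Otherwise draw it uniformly from $B((-2,1),1/4)$. Let $Z$ be gapped, so that its density is at most three times the standard Gaussian density. The event $|V|>B/2$ is negligible, and Proposition 7 applies.

In part (a), let $Z'$ be standard Gaussian. Since $\|U\|\le5/2$, condition (X) holds with $R=10$. The uniform density on a disc of radius $r$ is at most four times the density of $\mathcal N(\text{center},r^2I_2)$. For $r\le1$, a standard Gaussian is a mixture of Gaussians with covariance $r^2I$. Applying these facts to the two discs gives (ρ) with
$$\int r^{-1}d\mu\le12\,(\varrho/\varrho+4)=60.$$

In part (b), take $Z'=0$ and also condition on $\|Z\|\le k^{3/4}$. This changes the laws negligibly, so the conclusion of Proposition 7 is unaffected. Condition (X) still holds. The same domination in $\mathbb R^{k+2}$ gives $\int r^{-1}d\mu\le12(1+k)\le d^\epsilon$. Moreover $\|\varsigma Z\|\le k^{-1/4}$, so $\operatorname{dist}(X,\gamma)\le1+o(1)$. This is at most $c\cdot\mathrm{reach}_\gamma$ if $\epsilon_0$ is small enough in terms of $c$.

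**The contradiction.** Suppose $\hat F$ has risk at most $d^{-\epsilon}L^2\sigma_\zeta^2$. Draw $X^*$ conditionally on $\|U\|\le\varrho$. By (9),
$$\mathbb E|\hat F(X^*)-F(X^*)|^2\le d^{-\epsilon}L^2\sigma_\zeta^2/\varrho=o(L^2).$$
By (11), $F(X^*)=t_{b(J^*)}+o(1)$ except with negligible probability. Hence $(\hat F-t_0)/(t_1-t_0)$, clipped to $[0,1]$, predicts $b(J^*)$ with squared error $o(1)$. This contradicts Proposition 7. ∎
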